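# On the cost of losing the terminal mode of operation in stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several stochastic Model Predictive Control (MPC) laws are known to settle on the linear quadratic (LQ) controller when its minimal invariant set satisfies the constraints. We ask what happens when the constraints are tighter than this by a small fraction $\varepsilon$. We consider linear systems with polytopic constraints that remain feasible, and bounded i.i.d. disturbances with power-law behaviour at the edge of their support. The optimal average cost then exceeds the LQ cost by $\exp(-(\kappa+o(1))\log^2(1/\varepsilon))$ for an explicit $\kappa$, whereas every affine policy loses at least a constant times $\varepsilon^2/\log(1/\varepsilon)$. Given a strictly feasible linear policy, and under controllability and small-disturbance conditions, striped stochastic MPC with scaled gains attains $\kappa$ uniformly in its horizon. Affine in the disturbance MPC with a Riccati terminal weight does not. For first-order plants with a positive pole and uniform noise it is asymptotically optimal with horizon one, each further step multiplies its excess cost by $\varepsilon^{-1+o(1)}$, and long horizons lose $\varepsilon^{4+o(1)}$.

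## I. Introduction

Stochastic MPC minimizes an expected cost while respecting constraints on states and inputs. With bounded additive disturbances, the constraints are governed by the worst disturbance sequences and the cost by typical ones. It is therefore natural to ask how much the constraints cost in the long run.

In one regime they cost nothing. Convergence to a terminal linear feedback law was shown for particular controllers in [3], [4]. Muñoz-Carpintero and Cannon [1] derived it in general from input-to-state stability (ISS) and a positive probability of small disturbances, and strengthened it to almost sure convergence in [2]. They concluded that affine in the disturbance MPC [5] and striped MPC [6] both achieve the average cost of the LQ law. In this regime neither the formulation nor its horizon affects average performance.

This conclusion needs a robustly invariant set on which the LQ law satisfies the constraints, and no such set exists once the disturbances exceed a critical size. Average performance estimates are available from drift conditions [7] and, under risk constraints, from dissipativity [8]. It is also known that nonlinear controllers can improve on linear ones under hard constraints [9]. To our knowledge, the behaviour of the optimal cost just beyond the critical size has not been determined, and neither has that of the two MPC laws.

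In this paper we tighten the constraints by a fraction $\varepsilon$ beyond the critical point and compare all causal policies. We bound the optimal excess cost above and below by tail probabilities of the LQ loop (Theorem 1) and find its logarithmic asymptotics for power-law edges (Theorem 2). The excess is typically smaller than every power of $\varepsilon$. We then show that the terminal mode survives as a metastable mode: the small-disturbance argument of [1], [2] restores it in a time polynomial in $1/\varepsilon$, while departures from it are far rarer (Theorem 3). Finally, we show that the two formulations studied in [1] separate. On first-order plants the affine formulation deteriorates as its horizon grows (Theorem 4). In any dimension, the striped formulation built on a strictly feasible linear policy attains the optimal exponent uniformly in its horizon (Theorem 5). The performance bound of [6] gives only $O(\varepsilon^2)$ for the same controller.

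Some of the ingredients are known. Tails of the form $\exp(-\kappa\log^2(1/t))$ are classical for exponentially weighted sums [10], [11] and occur for random maps with bounded noise [12]. Slow escape after a bifurcation of such maps is studied in [13]. Our upper bound combines interpolation between controllers [14] with the safety filter principle of overriding a nominal law only when necessary [15].

## II. Mathematical preliminaries

We write $\mathbb N$ for the non-negative integers, $\|\cdot\|$ for the Euclidean norm, $\oplus$ for the Minkowski sum, and $s_+=\max\{s,0\}$. Bounded random sequences are measured by the seminorm
$$\|z\|_{\rm av}=\Bigl(\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|z_k\|^2\Bigr)^{1/2}.$$
All asymptotic statements refer to sufficiently small $\varepsilon>0$, and
$$\Lambda=\log(1/\varepsilon).$$
The letter $C$ denotes positive constants that may change from line to line. These constants, and the meaning of "sufficiently small", depend on the problem data but never on $\varepsilon$, the MPC horizon or the initial state.

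We use two classical facts. The powers of a point of a torus are equidistributed in the closed subgroup that they generate (Weyl's theorem). A convergent sum of independent uniform random variables has a log-concave distribution function [16].

### A. Decay of impulse responses

**Lemma 1.** Let $a_l=H\Phi^lh$, where $\Phi$ is Schur stable, $H$ is a matrix and $h$ is a vector. Then
$$\nu(a)=\lim_{t\downarrow0}\frac{\#\{l\in\mathbb N:\|a_l\|>t\}}{\log(1/t)}$$
exists and is finite, and it is zero only if $a_l=0$ for all large $l$. If no ratio of distinct non-zero eigenvalues of $\Phi$ is a root of unity and $\varrho=\limsup_l\|a_l\|^{1/l}>0$, then $\nu(a)=1/\log(1/\varrho)$.

*Proof.* For large $l$ we have $a_l=\sum_sP_s(l)\chi_s^l$, where the $\chi_s$ are the distinct non-zero eigenvalues and the $P_s$ are vector polynomials. Let $z=(\chi_s/|\chi_s|)_s$. The closed group generated by $z$ has a finite number $d$ of components, and $z^d$ generates a dense subgroup of the identity component $G$, which is a torus.

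Fix a residue $r$ modulo $d$, and merge the terms of $a_{dl+r}$ that have equal $\chi_s^d$. Either everything cancels, or the terms of largest modulus and highest degree give
$$a_{dl+r}=\varrho_r^{dl}\,l^n\bigl(f(z^{dl})+o(1)\bigr),\qquad0<\varrho_r<1,$$
with $f$ linear. Distinct geometric sequences are linearly independent, so $f$ is not identically zero on $G$. Since $f$ is analytic and $G$ is connected, its zero set in $G$ has Haar measure zero. By Weyl's theorem, the upper density of $\{l:\|f(z^{dl})\|\le\delta\}$ tends to zero with $\delta$.

This residue class therefore contributes $1/(d\log(1/\varrho_r))$ to $\nu(a)$. Under the condition on eigenvalue ratios no terms merge, so $\varrho_r=\varrho$ for every $r$. ∎

## III. Problem setting

Consider the system and constraints
$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad f_i^\top x_k+g_i^\top u_k\le1-\varepsilon,\quad i=1,\dots,n_c,\tag{1}$$
where $(A,B)$ is stabilizable and the constraints define a bounded polytope. A *policy* chooses $u_k$ as a measurable function of $w_0,\dots,w_{k-1}$. It is *admissible* from $x_0$ if the constraints hold almost surely for all $k$.

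**Assumption 1.** The disturbances are i.i.d., bounded and of zero mean. The convex hull $\mathbf W$ of their support contains the origin in its interior. ◀

The stage cost is $x^\top Qx+u^\top Ru$ with $Q,R\succ0$. Let $P$ be the stabilizing solution of the Riccati equation and $K$ the LQ gain, and set
$$\Phi=A+BK,\quad\Psi=R+B^\top PB,\quad h_i=f_i+K^\top g_i,\quad c_k=u_k-Kx_k .$$
The constraints become $h_i^\top x_k+g_i^\top c_k\le1-\varepsilon$, and they imply $\|c_k\|\le\bar c$ for a constant $\bar c$. The Riccati equation gives
$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+c^\top\Psi c.\tag{2}$$
Hence the average expected cost of an admissible policy exceeds the LQ value $\mathbb E\{w^\top D^\top PDw\}$ by
$$\Delta=\|\Psi^{1/2}c\|_{\rm av}^2 .$$
We write $\Delta^*(\varepsilon)$ for the infimum of $\Delta$ over all policies admissible from $x_0=0$.

The terminal mode is the loop with $c_k=0$. After extending the disturbances to negative times, its stationary trajectory is $\xi_k=\sum_{l\ge0}\Phi^lDw_{k-1-l}$. The law $\pi$ of $\xi_k$ is supported in the minimal invariant set $\mathbf X_\infty=\bigoplus_{l\ge0}\Phi^lD\mathbf W$. The error $e_k=x_k-\xi_k$ satisfies
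$$e_{k+1}=\Phi e_k+Bc_k,\qquad\|e\|_{\rm av}\le\Gamma\|c\|_{\rm av},\qquad\Gamma=\sum_{l\ge0}\|\Phi^lB\|.\tag{3}$$

Let $\sigma(a)=\max_{w\in\mathbf W}a^\top w$, and define
$$a_{il}=D^\top(\Phi^\top)^lh_i,\qquad\gamma_{ij}=\sum_{0\le l<j}\sigma(a_{il}),\qquad\gamma_i=\lim_{j\to\infty}\gamma_{ij}=\max_{x\in\mathbf X_\infty}h_i^\top x,$$
so that $\gamma_{ij}=0$ for $j\le0$.

**Assumption 2.** $\max_i\gamma_i=1$. ◀

This normalization places the critical point at $\varepsilon=0$. The LQ law is admissible on $\mathbf X_\infty$ for $\varepsilon\le0$, and on no robustly invariant set for $\varepsilon>0$. Up to scaling, tightening by $\varepsilon$ is the same as enlarging the disturbances by $1/(1-\varepsilon)$. We call the constraints in $I=\{i:\gamma_i=1\}$ *critical*.

**Assumption 3.** For some $\eta\in(0,1)$ there is a policy $\hat c$ that is admissible from $x_0=0$ when $\varepsilon=\eta$. ◀

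Without this assumption $\Delta^*(\varepsilon)=\infty$ for all $\varepsilon>0$. The last assumption is used only to obtain explicit rates.

**Assumption 4.** The vector $w$ consists of one or more independent blocks $w^b$, whose ranges have support functions $\sigma_b$. For each block there is $\alpha_b>0$ such that, for all unit vectors $a$ and all $t\in(0,1]$,
$$C^{-1}t^{\alpha_b}\le\mathbb P\{\sigma_b(a)-a^\top w^b\le t\}\le Ct^{\alpha_b}.\qquad◀$$

*Remark 1.* A scalar uniform or truncated Gaussian block has $\alpha_b=1$. A uniform distribution on an ellipsoid in $\mathbb R^n$ has $\alpha_b=(n+1)/2$.

Let $a_{il}^b$ be the blocks of $a_{il}$, let $\nu_{ib}$ be the limit in Lemma 1 for the sequence $l\mapsto a_{il}^b$, and set
$$\kappa=\min_{i\in I}\ \frac12\sum_b\alpha_b\nu_{ib}.\tag{4}$$
Then $\kappa>0$ unless some critical constraint has a finite impulse response in the LQ loop. For a scalar uniform disturbance and critical responses with a single dominant pole $\rho$, we have $\kappa=1/(2\log(1/|\rho|))$.

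## IV. Main results

This section determines the optimal excess cost, compares it with that of affine policies, and gives conditions under which a feedback law rarely leaves the terminal mode. The bounds involve
$$S_{ir}=\sum_{l\ge r}\bigl(\sigma(a_{il})-a_{il}^\top w_l\bigr),\qquad p_r(t)=\max_{i\in I}\mathbb P\{S_{ir}\le t\}.$$
Every term of $S_{ir}$ is non-negative. For $i\in I$, the slack $1-h_i^\top\xi_k$ has the law of $S_{i0}$.

Set $\theta=2\varepsilon/\eta\le1/2$ and $s_{ij}(x)=1-\gamma_{ij}-h_i^\top\Phi^jx$. Define
$$\mathbf F_\varepsilon=\{x:\ s_{ij}(x)\ge\theta(1-\gamma_{ij})-\varepsilon\ \text{ for all }i\text{ and all }j\in\mathbb N\},$$
$$\mathbf T_\varepsilon=\{x:\ s_{ij}(x)\ge\theta(1-\gamma_{i,j-1})-\varepsilon\ \text{ for all }i\text{ and all }j\in\mathbb N\}.$$
The set $\mathbf T_\varepsilon$ replaces the terminal set. It is not invariant under the LQ law, but part (iii) below controls how often that law leaves it.

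**Lemma 2.** Under Assumptions 1–3:

(i) $\mathbf F_\varepsilon$ contains $\mathbf T_\varepsilon$, $\Phi\mathbf T_\varepsilon\oplus D\mathbf W$ and $\frac12\mathbf X_\infty$. Moreover $h_i^\top x\le1-\varepsilon$ on $\mathbf T_\varepsilon$.

(ii) Take a disturbance sequence in $\mathbf W$ along which $\hat c$, started at the origin, satisfies the constraints with $\varepsilon=\eta$. Along the same sequence, $c=\theta\hat c$ satisfies (1) from every $x_0\in\mathbf F_\varepsilon$.

(iii) For fixed $M>0$, let $\mathbf E_\varepsilon(M)$ be the set of $x$ such that $x+e\notin\mathbf T_\varepsilon$ for some $\|e\|\le M\varepsilon$. There are $r$ and $C$, independent of $\varepsilon$, such that $\pi(\mathbf E_\varepsilon(M))\le Cp_r(C\varepsilon)$.

*Proof.* (i) The first inclusion follows from $\gamma_{i,j-1}\le\gamma_{ij}$, and the second from $s_{ij}(\Phi x+Dw)\ge s_{i,j+1}(x)$. On $\mathbf X_\infty$ we have $h_i^\top\Phi^jx\le1-\gamma_{ij}$, so $s_{ij}\ge(1-\gamma_{ij})/2$ on $\frac12\mathbf X_\infty$. This gives the third. On $\mathbf T_\varepsilon$, the case $j=0$ gives $1-h_i^\top x\ge\theta-\varepsilon\ge\varepsilon$.

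(ii) Let $\hat x_j$ and $\hat\xi_j$ be the trajectories from the origin under $\hat c$ and under $c=0$. By linearity, $x_j=\Phi^jx_0+(1-\theta)\hat\xi_j+\theta\hat x_j$. Membership of $\mathbf F_\varepsilon$ means $h_i^\top\Phi^jx_0\le(1-\theta)(1-\gamma_{ij})+\varepsilon$. Therefore
$$h_i^\top x_j+g_i^\top c_j\le(1-\theta)(1-\gamma_{ij})+\varepsilon+(1-\theta)\gamma_{ij}+\theta(1-\eta)=1-\varepsilon .$$

(iii) If $\xi\in\mathbf E_\varepsilon(M)$, then for some $i,j$,
$$s_{ij}(\xi)<\varepsilon\Bigl[M\|(\Phi^\top)^jh_i\|+\tfrac2\eta(1-\gamma_{i,j-1})-1\Bigr].$$
The bracket is bounded uniformly in $j$. Under $\pi$, the left side has the law of $1-\gamma_i+S_{ij}$. For small $\varepsilon$ the inequality is therefore impossible when $i\notin I$. When $i\in I$ the bracket tends to $-1$ as $j\to\infty$, so the inequality is impossible for $j$ larger than some fixed $r$. Each of the finitely many remaining pairs has probability at most $\mathbb P\{S_{ij}\le C\varepsilon\}\le p_r(C\varepsilon)$, because $S_{ij}\ge S_{ir}$. ∎

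**Theorem 1.** Under Assumptions 1–3 there are $r\in\mathbb N$ and $C$ such that
$$C^{-1}\varepsilon^2p_0(\varepsilon/2)\le\Delta^*(\varepsilon)\le C\varepsilon^2p_r(C\varepsilon).$$
The lower bound holds for admissible policies from any initial state.

*Proof.* For an admissible policy and $i\in I$, substituting $x_k=\xi_k+e_k$ in the constraint gives
$$(h_i^\top\xi_k-1+\varepsilon)_+\le\|h_i\|\|e_k\|+\|g_i\|\|c_k\|.$$
By (3), $\mathbb E(\varepsilon-S_{i0})_+^2\le C\Delta$. This proves the lower bound.

For the upper bound, start at $x_0=0$ and use the following policy. If $x_k\in\mathbf T_\varepsilon$, set $c_k=0$. Otherwise let $\tau$ be the time at which the current stay outside $\mathbf T_\varepsilon$ began, and set
$$c_k=\theta\,\hat c_{k-\tau}(w_\tau,\dots,w_{k-1}).$$
By Lemma 2(i), the constraints hold inside $\mathbf T_\varepsilon$, and $x_\tau\in\mathbf F_\varepsilon$. Almost surely every shift of the disturbance sequence meets the hypothesis of Lemma 2(ii). The policy is therefore admissible.

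Since $\|c_k\|\le\theta\bar c$, the recursion in (3) gives $\|e_k\|\le M\varepsilon$ for all large $k$, with $M=1+2\Gamma\bar c/\eta$. For these $k$, $c_k\ne0$ implies $\xi_k\in\mathbf E_\varepsilon(M)$. Hence $\Delta\le C\theta^2\pi(\mathbf E_\varepsilon(M))$, and Lemma 2(iii) applies. ∎

The next estimate is of the type proved in [10], [11]. We include a proof because the weights $a_{il}$ may oscillate.

**Lemma 3.** Under Assumptions 1, 2 and 4, for each fixed $r$,
$$\log p_r(t)=-(\kappa+o(1))\log^2(1/t)\qquad\text{as }t\downarrow0.$$

*Proof.* Fix $i\in I$. The variable $S_{ir}$ is the sum of the independent terms
$$\zeta_{lb}=\sigma_b(a_{il}^b)-(a_{il}^b)^\top w_l^b\in[0,C\|a_{il}^b\|],\qquad l\ge r.$$
Let $\Pi(t)=\prod_{l,b}\mathbb P\{\zeta_{lb}\le t\}$. The $a_{il}$ decay exponentially, so if all terms are at most $t'$ then $S_{ir}\le Ct'\log(1/t')$. For small $t$ it follows that
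$$\Pi\bigl(t/\log^2(1/t)\bigr)\le\mathbb P\{S_{ir}\le t\}\le\Pi(t).\tag{5}$$
Only $O(\log(1/t))$ factors of $\Pi(t)$ differ from one. By Assumption 4, each has logarithm $-\alpha_b(\log(\|a_{il}^b\|/t))_+ +O(1)$. By Lemma 1,
$$\sum_{l\ge r}\Bigl(\log\frac{\|a_{il}^b\|}t\Bigr)_+=\int_t^\infty\#\{l\ge r:\|a_{il}^b\|>s\}\frac{ds}s=\Bigl(\frac{\nu_{ib}}2+o(1)\Bigr)\log^2\frac1t .$$
Sum over $b$, use (5), and maximize the probability over $i\in I$. ∎

Theorem 1 and Lemma 3 together give the following.

**Theorem 2.** Under Assumptions 1–4, with $\kappa$ as in (4),
$$\Delta^*(\varepsilon)=\exp\bigl(-(\kappa+o(1))\log^2(1/\varepsilon)\bigr).$$

If $\kappa>0$, the optimal excess cost is thus zero for $\varepsilon\le0$, positive for $\varepsilon>0$, and $o(\varepsilon^n)$ for every $n$.

*Remark 2.* Clipped disturbances give a power law instead. Replace Assumption 4 by independent scalar blocks with atoms of mass $q_b>0$ at both ends of their range. Each factor of $\Pi(t)$ is at least $q_b$, equals one if $C|a_{il}^b|\le t$, and tends to $q_b$ as $t/|a_{il}^b|\to0$. Lemma 1, (5) and Theorem 1 then give $\Delta^*(\varepsilon)=\varepsilon^{2+\beta+o(1)}$, where $\beta=\min_{i\in I}\sum_b\nu_{ib}\log(1/q_b)$.

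Affine policies cannot exploit the rarity of extreme disturbance sequences.

**Proposition 1.** Under Assumptions 1 and 2, every admissible policy in which each $c_k$ is affine in $w_0,\dots,w_{k-1}$ has $\Delta\ge\varepsilon^2/(C\Lambda)$.

*Proof.* Fix $i\in I$, and choose $n\le C\Lambda$ with $\gamma_{in}\ge1-\varepsilon/4$. The contribution of $c$ to constraint $i$ is
$$z_k=g_i^\top c_k+\sum_{l<k}h_i^\top\Phi^lBc_{k-1-l},$$
and $\|z\|_{\rm av}\le C\|c\|_{\rm av}$. For a given $k$, write $z_k=\bar z+\sum_{l<k}b_l^\top w_{k-1-l}$.

The constraint is affine in the disturbances, so it holds on all of $\mathbf W^k$. Let $w_{k-1-l}$ maximize $a_{il}^\top w$ for $l<n$, and set the other disturbances to zero. For large $k$ we have $|h_i^\top\Phi^kx_0|\le\varepsilon/4$, and the constraint forces $z_k\le-\varepsilon/2$ on this sequence. The Cauchy–Schwarz inequality and $\mathbb E\{ww^\top\}\succ0$ now give
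$$\frac{\varepsilon^2}4\le Cn\Bigl(\bar z^2+\sum_{l<n}\|b_l\|^2\Bigr)\le Cn\,\mathbb Ez_k^2 .$$
Averaging over $k$ completes the proof. ∎

We turn to state feedback. The next result does not require the feedback to be small when it departs from the LQ law.

**Theorem 3.** Let Assumptions 1–3 hold. Let $c_k=\phi_\varepsilon(x_k)$ be measurable feedback laws with uniformly bounded, robustly invariant domains $\mathbf X_\varepsilon$. Suppose that there are sets $\mathbf Y_\varepsilon\subseteq\mathbf X_\varepsilon$, and constants $m_0$ and $\lambda$ independent of $\varepsilon$ with $q=\mathbb P\{\|w\|\le\lambda\}>0$, such that:

(i) $\phi_\varepsilon=0$ on $\mathbf T_\varepsilon\cap\mathbf X_\varepsilon$;

(ii) if $x_0\in\mathbf Y_\varepsilon$, $k\ge m_0$ and $\|w_j\|\le\lambda$ for all $j<k$, then $\phi_\varepsilon(x_k)=0$.

Then, for some fixed $r$ and every $x_0\in\mathbf X_\varepsilon$,
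$$\limsup_{k\to\infty}\mathbb P\{c_k\ne0\}\le\varepsilon^{-C}\Bigl(p_r(C\varepsilon)+\limsup_{k\to\infty}\mathbb P\{x_k\notin\mathbf Y_\varepsilon\}\Bigr).$$

*Proof.* The errors $e_k$ are uniformly bounded, so there is $n\le C\Lambda$ with $\|\Phi^le_k\|\le\varepsilon$ for all $l\ge n$ and all $k$. Put $m=m_0+n$, and call $m$ consecutive disturbances of norm at most $\lambda$ a *quiet run*. For $j\ge m$ define the event
$$\mathcal B_j=\{x_{j-m}\notin\mathbf Y_\varepsilon\}\cup\{\xi_j\in\mathbf E_\varepsilon(1)\}.$$

Suppose that the last quiet run before time $k$ is $w_{\tau-m},\dots,w_{\tau-1}$, and that no $\mathcal B_j$ with $\tau\le j\le k$ occurs. By (ii), $c_j=0$ for $\tau-n\le j<\tau$. While $c$ remains zero, $e_j=\Phi^{j-\tau+n}e_{\tau-n}$. For $j\ge\tau$ this gives $\|e_j\|\le\varepsilon$, hence $x_j\in\mathbf T_\varepsilon$, and hence $c_j=0$ by (i). By induction, $c_k=0$.

So $c_k\ne0$ requires either that there is no quiet run before $k$, or that for some $j$ the event $\mathcal B_j$ occurs and $w_j,\dots,w_{k-1}$ contain no quiet run. Since $\mathcal B_j$ is independent of these disturbances,
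$$\mathbb P\{c_k\ne0\}\le(1-q^m)^{\lfloor k/m\rfloor}+\sum_{j=m}^k\mathbb P(\mathcal B_j)(1-q^m)^{\lfloor(k-j)/m\rfloor}.$$
The weights in the sum add up to at most $mq^{-m}\le\varepsilon^{-C}$. Let $k\to\infty$ and apply Lemma 2(iii). ∎

*Remark 3.* Condition (ii) holds with $\mathbf Y_\varepsilon=\mathbf X_\varepsilon$ if the closed loops are ISS uniformly in $\varepsilon$, the laws $\phi_\varepsilon$ vanish on a fixed ball about the origin, and arbitrarily small disturbances have positive probability. These are uniform versions of hypotheses in [1], with condition (i) in place of an invariant terminal set.

## V. Implications for the performance of stochastic MPC

We now examine the two formulations considered in [1]. Each must be adapted to $\varepsilon>0$. For the first we change the terminal set, and for the second we specify the offline gains.

### A. Affine in the disturbance stochastic MPC

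This subsection concerns first-order plants with $A>0$, $B=1$ and $w_k$ uniform on $[-1,1]$. The LQ pole is $\rho=AR/(R+P)\in(0,1)$. We scale the state so that $D=1-\rho$, which gives $\mathbf X_\infty=[-1,1]$. The constraint is $|x_k|\le1-\varepsilon$, together with the bound $|u_k|\le(1+A)(1-\varepsilon)$ that it implies. Assumptions 1–4 hold, with $\hat c$ given by the deadbeat law $u=-Ax$ and $\eta=\rho$.

The controller minimizes the expected $N$-step cost with terminal weight $P$, over inputs that are affine in past disturbances, subject to robust constraint satisfaction [5], [1]. No admissible terminal set is invariant under the LQ law, so we use the whole interval $|x|\le1-\varepsilon$. It is invariant under the deadbeat law, and the problem is feasible throughout it. Let $\Delta_N(\varepsilon)$ be the closed-loop excess cost from any state in this interval.

Write the predicted states as $x_{j|k}=z_j^0+\sum_{i=1}^jz_j^iw_{i-1|k}$. Here $z_0^0=x$ is the current state, $z_i^i=D$ for $i\ge1$, and the $z_j^i$ with $j>i$ are free. Put $v_j^i=\rho z_j^i-z_{j+1}^i$ for $i\le j<N$, and $v_N^i=0$. By (2), the online problem is
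$$\min_z\ \sum_{i=0}^{N-1}\omega_i\sum_{j=i}^{N-1}(v_j^i)^2\quad\text{subject to}\quad\sum_{i=0}^j|z_j^i|\le1-\varepsilon,\quad j=1,\dots,N,\tag{6}$$
where $\omega_0=1$ and $\omega_i=1/3$ for $i\ge1$. It has a unique solution for every real $x$. The MPC law is $c_k=-v(x_k)$, where $v(x)$ is the optimal $v_0^0$.

Let $S=1-\xi_0$ and $p(t)=\mathbb P\{S\le t\}=p_0(t)$.

**Lemma 4.** For the first-order plant:

(i) $p(\rho t)\le\rho t\,p(t)/(2D)$ for all $t>0$.

(ii) For $\varepsilon\le t\le1$, $\ p((1-\Lambda^{-2})t)\ge p(t)/C$ and $p(\rho t)\ge t\,p(t)/(C\Lambda^2)$.

(iii) $\mathbb E(\varepsilon-\rho S)_+^2=8D^2p(\rho\varepsilon)/\rho$ for $\varepsilon\le2D$.

*Proof.* The variable $S$ has the law of $\zeta+\rho S$, where $\zeta$ is independent of $S$ and uniform on $[0,2D]$.

(i) The event $\zeta+\rho S\le\rho t$ requires both $\zeta\le\rho t$ and $S\le t$.

(ii) With $b=2\Lambda^{-2}$, log-concavity gives
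$$p((1-\Lambda^{-2})t)\ge p(t)^{1-b}p(t/2)^b\ge p(t)\,p(\varepsilon/2)^b.$$
The last factor is bounded away from zero by Lemma 3. The second inequality follows by considering the event $\{\zeta\le\rho t\Lambda^{-2},\ S\le(1-\Lambda^{-2})t\}$.

(iii) For $t\le2D$, conditioning on $S$ gives $\mathbb E(t-\rho S)_+=2Dp(t)$. Hence
$$\mathbb E(\varepsilon-\rho S)_+^2=4D\int_0^\varepsilon p(t)\,dt=\frac{4D}\rho\,\mathbb E(\rho\varepsilon-\rho S)_+=\frac{8D^2}\rho\,p(\rho\varepsilon).\qquad∎$$

**Proposition 2.** (i) The function $v$ is odd, non-decreasing and $\rho$-Lipschitz, and $|\rho x-v(x)|\le\rho|x|$.

(ii) With $t=\min\{1,\varepsilon\rho^{-N}\}$,
$$C^{-1}\Lambda^{-12}\,\varepsilon^4t^{-2}p(t)\le\mathbb E_\pi v^2\le C\,\varepsilon^4t^{-2}p(t).$$

*Proof.* (i) After minimizing over the other variables, $z_1^0=\rho x-v(x)$ minimizes $(z-\rho x)^2+H(z)$, where $H$ is closed, convex, even and independent of $x$. The minimizer is an odd, non-decreasing, 1-Lipschitz function of $\rho x$. This gives all four properties.

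(ii) By symmetry it suffices to consider $x=1-s$ with $0\le s\le1$.

*Optimality conditions.* Replacing each $z_j^i$ by $|z_j^i|$ preserves feasibility and does not increase the cost. The optimizer is therefore non-negative, and solves a quadratic program over $z\ge0$. Let $2\mu_j\ge0$ be the multiplier of the $j$th constraint in (6), and put
$$\mu_j^i=\omega_i(v_{j-1}^i-\rho v_j^i),\qquad j>i.$$
Stationarity gives $\mu_j^i\le\mu_j$, with equality if $z_j^i>0$. If $z_j^i=0$, then $v_{j-1}^i\ge0\ge v_j^i$. Thus in all cases
$$0\le\mu_j^i\le\mu_j,\qquad\omega_iv_l^i=\sum_{j=l+1}^N\rho^{j-1-l}\mu_j^i\ge0.\tag{7}$$
Solving the recursion for $z$ turns the $j$th constraint into
$$G_j:=\sum_{i<j}\sum_{l=i}^{j-1}\rho^{j-1-l}v_l^i\ \ge\ \varepsilon-\rho^js.\tag{8}$$

Suppose $\mu_j>0$. Then (8) is an equality, so $\rho^js\le\varepsilon$ and $v_{j-1}^{j-1}\le G_j\le\varepsilon$. Also $z_j^{j-1}>0$: it equals $\rho-\varepsilon$ if $j=1$, and is at least $\rho D-\varepsilon$ otherwise. Hence $\mu_j=\mu_j^{j-1}\le v_{j-1}^{j-1}$. We have shown that
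$$\mu_j\le\varepsilon\ \text{ for all }j,\qquad\mu_j=0\ \text{ if }\rho^js>\varepsilon.\tag{9}$$

*Upper bound.* By (7) and (9), $v(x)\le C\varepsilon^2/s$, and $v(x)=0$ if $s>t$. Therefore
$$\mathbb E_\pi v^2\le C\varepsilon^4\sum_{n\ge0}(\rho^{n+1}t)^{-2}p(\rho^nt).$$
Lemma 4(i) gives $p(\rho^nt)\le p(t)\prod_{l=1}^n(\rho^l/2D)$, so the sum is at most $Ct^{-2}p(t)$.

*Lower bound.* Let $J\le N$ be the largest integer with $t':=\varepsilon\rho^{-J}\le1/2$. Then $1\le J\le C\Lambda$. Either $t'=t$ or both lie in $[\rho/2,1]$, so it suffices to prove the bound with $t'$.

Let $s\le(1-\Lambda^{-2})t'$, so that $x\ge1/2$. By (8) and (7),
$$\varepsilon\Lambda^{-2}\le G_J\le3J\sum_{l<J}\sum_{j>l}\rho^{J+j-2-2l}\mu_j\le C\Lambda\sum_j\rho^{|j-J|}\mu_j .$$
Since $\mu_j\le\varepsilon$, the terms with $j>J'$ in the last sum add up to at most $C\varepsilon\rho^{J'-J}$. We can therefore choose $J'\ge J$ such that
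$$\rho^{J'-J}\ge\frac1{C\Lambda^3},\qquad\sum_{j\le\min\{N,J'\}}\rho^{|j-J|}\mu_j\ge\frac\varepsilon{C\Lambda^3}.$$
There are two cases.

- Suppose $z_j^0>0$ for all $j\le\min\{N,J'\}$. Then $\mu_j^0=\mu_j$ for these $j$. Since $\rho^{j-1}\ge\rho^J\rho^{|j-J|}$, (7) gives $v(x)\ge\rho^J\varepsilon/(C\Lambda^3)$.
- Suppose $z_j^0=0$ for one such $j$. By (7), $v_l^0\le\rho^{-l}v(x)$, so $\rho^jx=\sum_{l<j}\rho^{j-1-l}v_l^0\le C\rho^{-j}v(x)$. Hence $v(x)\ge\rho^{2J'}/C\ge\rho^{2J}/(C\Lambda^6)$.

As $\rho^J=\varepsilon/t'\ge\varepsilon$, both cases give $v(x)\ge\varepsilon^2/(C\Lambda^6t')$. The states considered have $\pi$-probability $p((1-\Lambda^{-2})t')\ge p(t')/C$, by Lemma 4(ii). ∎

**Theorem 4.** For the first-order plant and the controller (6):

(i) Both $\Delta^*(\varepsilon)$ and $\Delta_1(\varepsilon)$ equal $\bigl(1+O(\sqrt\varepsilon)\bigr)\,16\Psi D^2p(\rho\varepsilon)/\rho$.

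(ii) For all $N\ge1$, with $t=\min\{1,\varepsilon\rho^{-N}\}$,
$$C^{-1}\Lambda^{-12}\,\varepsilon^4t^{-2}p(t)\le\Delta_N(\varepsilon)\le C\,\varepsilon^4t^{-2}p(t).$$

(iii) For each fixed $N$, $\ \Delta_N(\varepsilon)=\varepsilon^{-(N-1)+o(1)}\Delta^*(\varepsilon)$. Uniformly over $N\ge\Lambda/\log(1/\rho)$, $\ \Delta_N(\varepsilon)=\varepsilon^{4+o(1)}$.

*Proof.* We first show that
$$(1+\rho\Gamma)^{-2}\,\Psi\,\mathbb E_\pi v^2\le\Delta_N\le\Psi\,\mathbb E_\pi v^2.\tag{10}$$
The left inequality follows from $|v(\xi_k)|\le|c_k|+\rho|e_k|$ and (3). For the right one, let $\tilde x_k$ be the LQ trajectory from the same initial state. For each $s$, the function $y\mapsto\mathbb P\{|y+Dw|>s\}$ is even and non-decreasing in $|y|$. By Proposition 2(i) and induction, $|x_k|$ is stochastically dominated by $|\tilde x_k|$. Hence $\mathbb Ev(x_k)^2\le\mathbb Ev(\tilde x_k)^2\to\mathbb E_\pi v^2$.

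(i) For $N=1$, $|v(x)|$ is the distance from $\rho x$ to $[-(\rho-\varepsilon),\rho-\varepsilon]$. Thus $\mathbb E_\pi v^2=2\mathbb E(\varepsilon-\rho S)_+^2$. Every admissible policy keeps $\rho x_k+c_k$ in that interval, so
$$|v(\xi_k)|\le|c_k|+\rho|e_k|.$$
The left side vanishes unless $|\xi_k|>1-\varepsilon/\rho$, which forces $|w_{k-1}|>1-\varepsilon/(\rho D)$. This last event has probability $\varepsilon/(\rho D)$. For $k\ge1$ it is independent of $e_k$, which by (3) depends only on earlier disturbances. Consequently
$$(\mathbb E_\pi v^2)^{1/2}\le\|c\|_{\rm av}+C\sqrt\varepsilon\,\|e\|_{\rm av}\le(1+C\sqrt\varepsilon)\|c\|_{\rm av}.$$
Together with (10) and Lemma 4(iii), this proves (i).

(ii) Combine (10) with Proposition 2(ii).

(iii) For fixed $N$, parts (i) and (ii) of Lemma 4 give $p(\varepsilon\rho^{-N-1})=\varepsilon^{-1+o(1)}p(\varepsilon\rho^{-N})$. Hence $\Delta_{N+1}=\varepsilon^{-1+o(1)}\Delta_N$, and the first claim follows from (i). The second claim is (ii) with $t=1$. ∎

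*Remark 4.* An affine prediction cannot wait to see whether a long run of extreme disturbances occurs. It plans a correction whenever a violation is possible within $N$ steps, and the quadratic cost places part of that correction in the first move. Longer horizons therefore trigger corrections from more probable states.

*Remark 5.* Take $A=Q=1$ and $R=2$, so that $\rho=1/2$ and $\Psi=4$. The distribution function of $S/2$ is then the smooth, nowhere analytic Fabius function $F$ [17], and $\Delta^*(\varepsilon)\sim32F(\varepsilon/4)$. The upper bound $\Delta_1\le32F(\varepsilon/4)$ holds for all $\varepsilon\le1/2$. At $\varepsilon=1/16$ it gives $\Delta_1<6.6\times10^{-8}$. The best admissible static gain has closed-loop pole $7/15$ and excess cost $1/2112\approx4.7\times10^{-4}$.

### B. Striped affine in the disturbance stochastic MPC

We return to the general system (1).

**Assumption 5.** The pair $(\Phi,D)$ is controllable, and $\mathbb P\{\|w\|\le\lambda\}>0$ for every $\lambda>0$. The policy in Assumption 3 has the form $\hat c_k=\sum_{l=1}^kL_lw_{k-l}$, with $L_l=0$ for $l\ge N_0$. ◀

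The first two conditions are those of [1]. The third can be met whenever some stabilizing gain $\hat K$ is admissible from the origin for some $\varepsilon>0$. It suffices to truncate $L_l=(\hat K-K)(A+B\hat K)^{l-1}D$ and reduce $\eta$.

For a horizon $N\ge N_0$ we use the striped predictions of [6], with the offline gains scaled by $\theta=2\varepsilon/\eta$:
$$u_{j|k}=Kx_{j|k}+c_{j|k}+\theta\sum_{l=1}^jL_lw_{j-l|k},\qquad c_{j|k}=0\ \text{ for }j\ge N.$$
By (2), minimizing the expected cost amounts to solving
$$U(x_k)=\min\sum_{j<N}c_{j|k}^\top\Psi c_{j|k}\quad\text{subject to (1) for all }j\in\mathbb N\text{ and all }w_{\cdot|k}\in\mathbf W.\tag{11}$$
The applied input is $c_k=c_{0|k}^*$, and $\mathbf X_\varepsilon$ denotes the set of feasible states.

The disturbances contribute at most $1-\theta\eta=1-2\varepsilon$ to any predicted constraint, and the nominal prediction decays exponentially after step $N$. Only the first $N+O(\Lambda)$ steps therefore matter, and (11) is a finite quadratic program.

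**Proposition 3.** Under Assumptions 1–3 and 5, the controller (11) satisfies the hypotheses of Theorem 3 with $\mathbf Y_\varepsilon=\{x\in\mathbf X_\varepsilon:U(x)\le1\}$, and
$$\limsup_{k\to\infty}\mathbb P\{x_k\notin\mathbf Y_\varepsilon\}\le C\exp\bigl(-1/(C\varepsilon)\bigr).$$
All constants are independent of $N\ge N_0$.

*Proof.* The shifted sequence $c_{j+1|k}^*+\theta L_{j+1}w_k$, $0\le j<N$, is feasible at $x_{k+1}$, so $\mathbf X_\varepsilon$ is robustly invariant. The constraints with zero predicted disturbances bound $\mathbf X_\varepsilon$ uniformly and give $\|c_{j|k}^*\|\le\bar c$. Fewer than $N_0$ entries of the shifted sequence are perturbed, so
$$U(x_{k+1})\le U(x_k)-c_k^\top\Psi c_k+C\varepsilon\|w_k\|.\tag{12}$$

Since $\hat c$ is linear, it satisfies its constraints along every sequence in $\mathbf W$. Lemma 2 then shows that $U=0$ on $\mathbf F_\varepsilon\supseteq\mathbf T_\varepsilon\cup\frac12\mathbf X_\infty$. This proves hypothesis (i). By controllability, $\frac12\mathbf X_\infty$ contains a ball $\{\|x\|\le r_0\}$, on which $U$ therefore vanishes.

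Let $V(x)=x^\top Px+U(x)$. By (2) and (12),
$$V(x_{k+1})\le V(x_k)-x_k^\top Qx_k+C\|w_k\|.$$
On $\mathbf Y_\varepsilon$ we have $V\le\bar V$ for a constant $\bar V$. On $\{V\le\bar V\}$ we have $V(x)\le C\|x\|^2$, because $U$ vanishes on the ball. Hence, for some constant $\delta\in(0,1)$,
$$V(x_{k+1})\le(1-\delta)V(x_k)+C\lambda\qquad\text{if }V(x_k)\le\bar V\text{ and }\|w_k\|\le\lambda.$$
For small $\lambda$, such disturbances keep the state in $\{V\le\bar V\}$ and give $V(x_k)\le(1-\delta)^k\bar V+C\lambda/\delta$. We can thus fix $\lambda$ and $m_0$ so that $\|x_k\|\le r_0$ for $k\ge m_0$. This proves hypothesis (ii).

For the last claim we use an exponential drift argument, as in [18]. Since $\Phi$ is stable and the states are bounded, there are constants $n_0,\lambda_0,\delta_0>0$ such that $\|x_{k+n_0}\|\le r_0$ whenever
$$\max_{k\le j<k+n_0}\|w_j\|\le\lambda_0\qquad\text{and}\qquad\sum_{k\le j<k+n_0}c_j^\top\Psi c_j\le\delta_0 .$$
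The first condition has probability $q_0>0$ and is independent of the past.

Write $U_k=U(x_k)$. By (12), we always have $U_{k+n_0}\le U_k+C_1\varepsilon$ for a constant $C_1$. When the first condition holds, either $U_{k+n_0}=0$ or $U_{k+n_0}\le U_k-\delta_0+C_1\varepsilon$. Choose $\vartheta>0$ with $(1-q_0)\exp(\vartheta C_1)\le1-q_0/2$, and let $Z_k=\exp(\vartheta U_k/\varepsilon)$. For small $\varepsilon$,
$$\mathbb EZ_{k+n_0}\le\Bigl(1-\frac{q_0}2+\exp\bigl(\vartheta C_1-\vartheta\delta_0/\varepsilon\bigr)\Bigr)\mathbb EZ_k+1\le\Bigl(1-\frac{q_0}3\Bigr)\mathbb EZ_k+1 .$$
Thus $\limsup_k\mathbb EZ_k\le3/q_0$, and Markov's inequality gives the claim. ∎

**Theorem 5.** Under Assumptions 1–5 the controller (11) is admissible from every feasible initial state. Both its excess cost $\Delta$ and $\limsup_k\mathbb P\{u_k\ne Kx_k\}$ are of the form
$$\exp\bigl(-(\kappa+o(1))\log^2(1/\varepsilon)\bigr),$$
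uniformly over horizons $N\ge N_0$ and feasible initial states.

*Proof.* Admissibility follows from the invariance of $\mathbf X_\varepsilon$. The lower bound of Theorem 1, the bound $\|c_k\|\le\bar c$, Theorem 3 and Proposition 3 give
$$C^{-1}\varepsilon^2p_0(\varepsilon/2)\le\Delta\le C\limsup_{k\to\infty}\mathbb P\{c_k\ne0\}\le\varepsilon^{-C}\Bigl(p_r(C\varepsilon)+\exp\bigl(-1/(C\varepsilon)\bigr)\Bigr).$$
By Lemma 3, both ends have the stated form. ∎

*Remark 6.* By (3), $\limsup_k\mathbb E\|x_k-\xi_k\|$ obeys the same upper bound. For $\kappa>0$, convergence to $\pi$ thus persists in Wasserstein distance up to an error smaller than every power of $\varepsilon$.

*Remark 7.* The plants of Section V-A satisfy Assumption 5 with $N_0=2$ and $L_1=-\rho D$. For any common horizon $N\ge\Lambda/\log(1/\rho)$, the affine controller loses $\varepsilon^{4+o(1)}$ on these plants, while the striped controller loses $\exp(-(1+o(1))\Lambda^2/(2\log(1/\rho)))$.

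## VI. Conclusions

We have determined, on a logarithmic scale, the cost of constraints that just exclude the LQ terminal mode. For disturbances with power-law edges, the exponent depends only on the edge exponents and on the decay of the critical impulse responses. Unless one of these responses is finite, the optimal excess cost vanishes faster than any power of $\varepsilon$, which no affine policy can achieve. Under Assumption 5, striped MPC with scaled gains attains the optimal exponent uniformly in its horizon.

The exact leading term of the optimal cost, and the deterioration of the affine formulation with its horizon, were proved for first-order plants with uniform noise and for the stated terminal ingredients. In higher dimensions our estimates do not resolve factors polynomial in $\varepsilon$, and the exact leading term remains to be found.
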